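\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\XU}{\mathcal{X}_{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KR}{\mathcal{KR}}

\begin{document}
\title{A Short Proof of Duality for Dynamical Optimal Transport of Discrete Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wu and Rantzer that relates six formulations of optimal transport over a discrete time system. The hypotheses turn out to force the state space to be compact. The value of the Bellman dual is then a superlinear function of the action, and a supporting linear functional is an optimal measure on curves. This single step identifies five of the optimal values and produces the primal optimizers. The proof uses no theorem of optimal transport. The original statement is ambiguous in four places. We prove the valid reading of each and refute the other by an example. In particular, the inputs must be allowed to depend on the initial state: for deterministic state feedback the theorem is false in general.
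\end{abstract}

\section{Introduction}

Steering a probability distribution through a control system can be posed statically, as a matching of initial and final states, or dynamically, as a choice of inputs. In continuous time the two views were linked by Benamou and Brenier \cite{BB}, and for Lagrangian costs by Bernard and Buffoni \cite{BeBu}. For dynamical optimal transport of discrete time systems (dDOT), Wu and Rantzer \cite[Theorem 1]{WR} relate three static problems, two dynamic problems and a dual problem governed by the Bellman equation. Their proof treats the links one at a time. It imports Kantorovich duality with dual attainment \cite[Theorem 5.10]{V09}, the existence of optimal plans \cite[Theorem 1.3]{V03} and Pratelli's theorem \cite{Pra}.

We know of no other proof of the whole theorem, but several works on dDOT contain related results. Elamvazhuthi, Grover and Berman \cite{EGB} solve the transport problem with randomized feedback, and Terpin, Lanzetti and D\"orfler \cite[Corollary 4.2]{TLD} reduce the randomized problem to a static one. For the squared Euclidean cost, Moreno-Mu\~noz, M\"uller and Neu \cite{MMN} derive Bellman duality from static duality and show that the optimal policy minimizes in the Bellman equation. Preciado \cite{Pre} treats Bellman duality with a terminal cost, as well as duality on path space under expectation constraints.

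This paper proves the theorem directly on the space of curves. There are three contributions:
\begin{enumerate}
\item \textbf{One Cycle of Inequalities}: Five of the optimal values are ordered by weak duality. One application of the Hahn--Banach theorem to the Bellman value shows that the largest is at most the smallest. This replaces the separate arguments for static duality, Bellman duality, the lifting of plans to curves and primal existence.
\item \textbf{No Imported Transport Theory}: The hypotheses imply that the state space is compact. Dual attainment and the equality with the Monge value then take one paragraph each. The outside results used are the theorems of Hahn--Banach, Riesz and Arzel\`a--Ascoli and the Borel isomorphism theorem, all stated in the Appendix.
\item \textbf{A Precise Statement}: Three of the four inequalities in \cite{WR} are equalities for all marginals, and one hypothesis is redundant. We also show which readings of the original statement cannot hold.
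\end{enumerate}
The individual techniques are classical. The use of Hahn--Banach to construct measures with given marginals is found in Strassen \cite{Str}, and static duality is proved this way in \cite{Edw} and \cite[Section 4.9]{vN}. Dual attainment by $c$-transforms and equicontinuity follows \cite[Section 1.2]{San}. Approximating a plan by a map on small cells goes back to \cite{Gan,Amb}. What we add is the compactness observation and the arrangement that lets these techniques prove the dynamic theorem directly.

\emph{Notations and terminologies:} We write $\mathcal{I}[i,j]=\{i,\dots,j\}$. The symbols $C(Z)$ and $\mathscr{P}(Z)$ stand for the continuous real functions and the probability measures on $Z$, and $S_{\#}\mu$ is the image of $\mu$ under $S$. A measure is \emph{atomless} if every point has measure zero. A candidate that meets the constraints of a problem is \emph{admissible}.

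\section{Theoretical foundations}\label{sec:main}

The state space $X$ is Polish, with metric $d$, and the input space $U$ is compact. Both carry their Borel $\sigma$-algebras.\footnote{Compact spaces are Hausdorff, but $U$ need not be metrizable. Products carry the product $\sigma$-algebra. Continuous real functions on a product of compact spaces are measurable for it, by the Stone--Weierstrass theorem.} For $T\ge2$, consider the system
\[
x_{k+1}=f_{k}(x_{k},u_{k}),\quad k\in\mathcal{I}[1,T-1],
\]
with $f_k:X\times U\to X$ and stage costs $L_k:X\times U\to\mathbb{R}_{\ge0}$. A \emph{curve} is a point $\gamma=(x_1,\bu)$ of $\XU=X\times U^{T-1}$, where $\bu=(u_1,\dots,u_{T-1})$. Its endpoints are $e_1\gamma=x_1$ and $e_T\gamma=x_T$, and its action is
\[
\cA(\gamma)=\sum_{k=1}^{T-1}L_k(x_k,u_k).
\]
Let $c(x,y)$ be the least action of a curve from $x$ to $y$, or $+\infty$ if there is no such curve. The \emph{minimizing} curves form the set $\mathcal{GX}_U=\{\gamma:\cA(\gamma)=c(e_1\gamma,e_T\gamma)\}$.

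\textbf{Assumption H1}: All $f_k$ and $L_k$ are continuous, $c$ is finite and continuous, and a minimizing curve from $x$ to $y$ can be chosen measurably in $(x,y)$.

Assumption H2 of \cite{WR}, an integrable upper bound on $c$, will not be needed. Fix $\mu_1,\mu_T\in\mathscr{P}(X)$ and put
\[
J(\phi,\psi)=\int\phi\dd\mu_1-\int\psi\dd\mu_T .
\]
The six problems are numbered as in \cite{WR}, and $\inf\emptyset=+\infty$.

\begin{problem}[Monge]\label{pb:M}
$\cM=\inf\int c(x,S(x))\dd\mu_1$, over measurable $S:X\to X$ with $S_\#\mu_1=\mu_T$.
\end{problem}

\begin{problem}[Kantorovich]\label{pb:K}
$\cK=\inf\int c\dd\pi$, over $\pi\in\mathscr{P}(X\times X)$ with marginals $\mu_1$ and $\mu_T$.
\end{problem}

\begin{problem}[Kantorovich--Rubinstein dual]\label{pb:KR}
$\KR=\sup J(\phi,\psi)$, over real functions $\phi\in L^1(\mu_1)$ and $\psi\in L^1(\mu_T)$ with $\phi(x)-\psi(y)\le c(x,y)$ for all $x,y$.
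\end{problem}

\begin{problem}[Lifted dDOT]\label{pb:D1}
$\cD_1=\inf\int\cA\dd\eta$, over $\eta\in\mathscr{P}(\XU)$ with $(e_1)_\#\eta=\mu_1$ and $(e_T)_\#\eta=\mu_T$.
\end{problem}

A \emph{controller} is a measurable map $\bu:X\to U^{T-1}$. The particle that starts at $x$ follows the curve $(x,\bu(x))$, whose state at time $k$ is denoted $S_k(x)$. The measures $(S_k)_\#\mu_1$ are the associated interpolation.

\begin{problem}[Dynamic OT]\label{pb:D2}
\[
\cD_2=\inf_{\bu}\sum_{k=1}^{T-1}\int L_k(S_k(x),u_k(x))\dd\mu_1(x),
\]
over controllers with $(S_T)_\#\mu_1=\mu_T$.
\end{problem}

A controller is a \emph{state feedback} if $u_k=\kappa_k\circ S_k$ for measurable maps $\kappa_k:X\to U$. Its cost is then $\sum_k\int L_k(x,\kappa_k(x))\dd\mu_k$, where $\mu_k=(S_k)_\#\mu_1$.

For $v=(v_1,\dots,v_T)\in C(X)^T$, define the slacks
\[
s_k(x,u)=L_k(x,u)+v_{k+1}(f_k(x,u))-v_k(x).
\]
Then $v$ is a \emph{sub-solution} of the Bellman equation if all $s_k\ge0$, and a \emph{solution} if $\min_u s_k(x,u)=0$ for all $k$ and $x$.

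\begin{problem}[Dual formulation]\label{pb:C}
$\cC_1=\sup J(v_1,v_T)$ over solutions, and $\cC_2=\sup J(v_1,v_T)$ over sub-solutions.
\end{problem}

\begin{thm}\label{thm:main}
Under Assumption H1, the following hold.

1) The optimal values satisfy
\[
\cM=\cD_2\ge\cC_2=\cC_1=\cK=\KR=\cD_1 .
\]
If $\mu_1$ is atomless, all seven are equal.

2) Problems \ref{pb:K}, \ref{pb:KR}, \ref{pb:D1} and both forms of Problem \ref{pb:C} have optimizers. If $v$ is optimal for Problem \ref{pb:C}, then $(v_1,v_T)$ is optimal for Problem \ref{pb:KR}. If $(\phi,\psi)$ is optimal for Problem \ref{pb:KR}, then the Bellman equation has a solution $w$ with $w_1=\phi$ $\mu_1$-a.e.\ and $w_T=\psi$ $\mu_T$-a.e., and any such $w$ is optimal for Problem \ref{pb:C}.

3) Let $S$ be optimal for Problem \ref{pb:M}. A controller that takes each $x$ to $S(x)$ along a minimizing curve is optimal for Problem \ref{pb:D2}. If $\mu_1$ is atomless, $({\rm Id}\times S)_\#\mu_1$ is optimal for Problem \ref{pb:K}.

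4) An admissible $\eta$ is optimal for Problem \ref{pb:D1} if and only if $\eta(\mathcal{GX}_U)=1$ and $(e_1,e_T)_\#\eta$ is optimal for Problem \ref{pb:K}.

5) Let $v$ be optimal for Problem \ref{pb:C}. If $\cD_2=\cK$, almost every trajectory of an optimal controller satisfies, for all $k$,
\begin{equation}\label{eq:argmin}
u_k\in\arg\min_{u}\{L_k(x_k,u)+v_{k+1}(f_k(x_k,u))\}.
\end{equation}
Conversely, if $v$ is a solution, an admissible controller satisfying \eqref{eq:argmin} has cost $\cK$ and is optimal. If the $\arg\min$ is always a single point $\kappa_k(x_k)$, then, even when $\mu_1$ has atoms, the state feedback $\kappa$ is admissible, has cost $\cK$, and is the only optimal controller up to null sets.
\end{thm}

\begin{rem}\label{rem:reading}
The chain in \cite{WR} is $\cM\ge\cD_2\ge\cC_2\ge\cC_1\ge\cK=\KR=\cD_1$, with equality for absolutely continuous $\mu_1$. Such measures are atomless, so Item 1) contains this claim. The wording of \cite{WR} has been made precise in four places.
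\begin{itemize}
\item In Problem \ref{pb:D2} the inputs are functions of the initial state. They are constructed that way in Item 3) and Step 1) of \cite{WR}, although the cost there is written as for a state feedback.
\item The boundary conditions in Item 2) are identities in $L^1$.
\item Both conditions in Item 4) belong to the equivalence.
\item Formula \eqref{eq:argmin} is an optimality condition in general, and it defines the controller when the minimizer is unique.
\end{itemize}
Section \ref{sec:ex} shows that in each place the other reading is false.
\end{rem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Fix any $x\in X$. Since $c(x,\cdot)$ is finite, the continuous map $\bu\mapsto e_T(x,\bu)$ sends the compact space $U^{T-1}$ \emph{onto} $X$. Hence $X$ and $\XU$ are compact, and $c$ has a bounded modulus of continuity $\omega$ in each variable, uniformly in the other.

Minimizing a continuous function over a compact factor preserves continuity. So backward recursion from any $v_T=\psi\in C(X)$ gives a solution of the Bellman equation. Merging the nested minima, its first component is
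\begin{align*}
B\psi(x)&:=\min_{\bu}\,(\cA+\psi\circ e_T)(x,\bu)\\
&\phantom{:}=\min_y\{c(x,y)+\psi(y)\}.
\end{align*}
Thus $\cC_1=\sup_{\psi\in C(X)}J(B\psi,\psi)$.

\textbf{Item 1).} \emph{Step 1). Weak duality.} Along any curve, the slacks of a sub-solution telescope:
\begin{equation}\label{eq:tel}
\cA(\gamma)-v_1(x_1)+v_T(x_T)=\sum_{k=1}^{T-1}s_k(x_k,u_k)\ge0 .
\end{equation}
Therefore $(v_1,v_T)$ is admissible for Problem \ref{pb:KR}. Integrating $\phi(x)-\psi(y)\le c(x,y)$ against $\pi$, and $c(e_1,e_T)\le\cA$ against $\eta$, we obtain
\begin{equation}\label{eq:cycle}
\cC_1\le\cC_2\le\KR\le\cK\le\cD_1 .
\end{equation}

\emph{Step 2).} $\cD_1\le\cC_1$. Regard $\cC_1$ as a function of the action. That is, for $h\in C(\XU)$ set
\[
p(h)=\sup_{\psi\in C(X)}J\Big(\min_{\bu}\,(h+\psi\circ e_T)(\cdot,\bu),\ \psi\Big),
\]
so that $p(\cA)=\cC_1$. The choice $\psi=0$ gives $p(h)\ge\min h$. Steering every $x$ to a minimum point of $\psi$ gives $p(h)\le\max h$. Adding and scaling the functions $\psi$ gives $p(h+h')\ge p(h)+p(h')$ and $p(th)=tp(h)$ for $t>0$. By Hahn--Banach there is a linear functional $\ell\ge p$ with $\ell(\cA)=\cC_1$. Since $\ell(h)\ge\min h$, it is positive, and by Riesz it is integration against a measure $\eta$ on $\XU$.

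For $a,b\in C(X)$, take $h=a\circ e_1-b\circ e_T$ and $\psi=b$ to get
\[
\int(a\circ e_1-b\circ e_T)\dd\eta\ge p(h)\ge J(a,b).
\]
The same inequality for $(-a,-b)$ forces equality. So $\eta$ has endpoint laws $\mu_1$ and $\mu_T$, and $\cD_1\le\int\cA\dd\eta=\cC_1$. All the values in \eqref{eq:cycle} now coincide, and $\eta$ and $(e_1,e_T)_\#\eta$ are optimal for Problems \ref{pb:D1} and \ref{pb:K}.

\emph{Step 3).} $\cM=\cD_2\ge\cK$. An admissible controller costs at least as much as its terminal map $S_T$. An admissible map $S$ costs exactly as much as the plan $({\rm Id}\times S)_\#\mu_1$. It also costs exactly as much as a controller that follows minimizing curves from $x$ to $S(x)$, and H1 provides one.

\emph{Step 4).} $\cM\le\cK$ for atomless $\mu_1$. Let $\pi$ be an optimal plan. Partition $X$ into finitely many nonempty Borel sets $E_i$ of diameter at most $\delta$, and pick $a_i\in E_i$. The atomless measure $\mu_1|_{E_i}$ has the same mass as $\nu_i=\pi(E_i\times\cdot)$. Define $S$ on each $E_i$ so that it sends $\mu_1|_{E_i}$ to $\nu_i$ (Lemma \ref{lem:map} in the Appendix). Then $S_\#\mu_1=\sum_i\nu_i=\mu_T$. The costs of $S$ and $\pi$ are both within $\omega(\delta)$ of $\sum_i\int c(a_i,y)\dd\nu_i(y)$. Hence $\cM\le\cK+2\omega(\delta)$, and we let $\delta\to0$.

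\textbf{Item 2).} For $(\phi,\psi)$ admissible in Problem \ref{pb:KR}, let $\hat\psi(y)=\sup_x\{\phi(x)-c(x,y)\}$. This function is finite, has modulus $\omega$, and satisfies
\begin{equation}\label{eq:improve}
\hat\psi\le\psi,\qquad B\hat\psi\ge\phi .
\end{equation}
So in $\cC_1=\sup_\psi J(B\psi,\psi)$ we may restrict to functions with modulus $\omega$. As additive constants cancel, we may also require them to vanish at a fixed point. These functions form a compact set by Arzel\`a--Ascoli, and $\psi\mapsto J(B\psi,\psi)$ is $2$-Lipschitz in the uniform norm. Thus $\cC_1$ is attained, and so is $\cC_2=\cC_1$. By Step 1) and $\cC_2=\KR$, every optimal $v$ gives an optimal pair $(v_1,v_T)$.

If $(\phi,\psi)$ is optimal, then $J(B\hat\psi,\hat\psi)\le J(\phi,\psi)$, so the inequalities \eqref{eq:improve} are equalities $\mu_T$-a.e.\ and $\mu_1$-a.e.\ respectively. The solution with $w_T=\hat\psi$ therefore has the required boundary values. Any solution with these boundary values has $J(w_1,w_T)=\KR=\cC_1$.

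\textbf{Item 3).} By Step 3), the controller and the plan both cost $\cM$. Now apply Item 1).

\textbf{Item 4).} With $\pi=(e_1,e_T)_\#\eta$ we have
\[
\int\cA\dd\eta\ge\int c\dd\pi\ge\cK=\cD_1 .
\]
The two stated conditions are the cases of equality.

\textbf{Item 5).} Integrating \eqref{eq:tel} against an admissible $\eta$ gives
\[
\int\cA\dd\eta-\cK=\sum_{k=1}^{T-1}\int s_k(x_k,u_k)\dd\eta .
\]
So $\eta$ is optimal exactly when all slacks vanish $\eta$-a.e. Since $s_k\ge0$, the equation $s_k(x_k,u_k)=0$ implies \eqref{eq:argmin}, and for a solution the two are equivalent. Taking $\eta=({\rm Id}\times\bu)_\#\mu_1$ proves the first two claims.

If the minimizer $\kappa_k(x)$ is always unique, then $\kappa_k$ has a closed graph, so it is continuous because $U$ is compact. Every optimal $\eta$ satisfies $u_k=\kappa_k(x_k)$ a.e., so it is the law of the closed loop started from $\mu_1$. Step 2) provides such an $\eta$. Hence $\kappa$ is admissible with cost $\cK$, and $\cD_2=\cK$. Uniqueness follows from the first claim.
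\end{IEEEproof}

\section{Systems under state feedback}

Let $\cD_2^{\rm fb}$ be the value of Problem \ref{pb:D2} restricted to state feedbacks. A feedback cannot separate particles that have met, so $\cD_2^{\rm fb}$ may exceed $\cD_2$. The inability to split mass is the reason for the randomized laws of \cite{EGB}, and the issue of merging trajectories is noted in \cite[Remark II.15]{Pre}. The following part of the theorem survives the restriction.

\begin{cor}
Under H1, $\cD_2^{\rm fb}\ge\cM\ge\cC_2$. If the controller in Item 3) is a state feedback, it is optimal among state feedbacks and $\cD_2^{\rm fb}=\cM$. If $T=2$, or if the $\arg\min$ in \eqref{eq:argmin} is single-valued for some optimal $v$, then all of Theorem \ref{thm:main} holds with Problem \ref{pb:D2} restricted to state feedbacks, controllers being identified up to null sets.
\end{cor}

\begin{IEEEproof}
Feedbacks are controllers, so Items 1) and 3) give the first two claims. If $T=2$, every controller is a feedback. If the $\arg\min$ is single-valued, Item 5) shows that an optimal controller exists and that every optimal controller agrees a.e.\ with a feedback. In both cases the restriction changes neither the value nor the optimizers.
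\end{IEEEproof}

\begin{rem}
For metrizable $U$, the chain of \cite{WR} also holds if Problem \ref{pb:D2} is posed over \emph{randomized} state feedbacks. Such a feedback generates a measure on curves with the same cost. Conversely, the conditional laws of $u_k$ given $x_k$ under an admissible $\eta$ form a randomized feedback, which reproduces the law of each $(x_k,u_k)$ by induction on $k$. The value is therefore $\cD_1$, and it is attained. This argument is standard; see \cite{EGB} and \cite[Proposition II.10]{Pre}.
\end{rem}

\section{Examples}\label{sec:ex}

The first two examples justify Remark \ref{rem:reading}. In both, $X=U=[-1,1]$, the measure $\mu_1$ is uniform, and the hypotheses H1 and H2 of \cite{WR} hold.

\begin{example}[State feedback]
Take $T=3$ and
\[
x_{k+1}=(1-x_k^2)u_k,\quad L_k=u^2,\quad \mu_3=\tfrac12(\delta_{-1}+\delta_1).
\]
Since $|x_3|\le|u_2|$, the unique minimizing input from $x$ to $y$ is $(0,y)$, and $c(x,y)=y^2$. The sign map is optimal for Problem \ref{pb:M}, with $\cM=1$. However, $|x_3|=1$ forces $x_2=0$. An admissible state feedback would thus have $x_2=0$ and $x_3=\kappa_2(0)$ a.e., which is impossible because $\mu_3$ is not a Dirac mass. So $\cD_2^{\rm fb}=+\infty$. Items 1) and 3) of \cite[Theorem 1]{WR} are therefore false for state feedback, even with polynomial data and absolutely continuous $\mu_1$.
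\end{example}

\begin{example}[Items 2), 4) and 5)]
Take $T=2$, $x_2=u_1$, $\mu_2=\mu_1$ and $L_1=(x-u)^2$, so that $\cK=0$. The pair $\phi=0$, $\psi=\mathbf{1}_{\{0\}}$ is optimal for Problem \ref{pb:KR}, but no continuous $w_2$ equals $\psi$ everywhere. Every curve is minimizing, but the law of $(x,-x)$ is admissible and has cost $4/3$. So support in $\mathcal{GX}_U$ alone does not imply optimality. If instead $L_1=0$, then $v=0$ is optimal and every feedback satisfies \eqref{eq:argmin}, including the constant ones, which miss the target.
\end{example}

The last example shows that compactness of $U$, on which our proof rests, cannot simply be dropped from the theorem.

\begin{example}[Noncompact inputs]
Take $X=U=\mathbb{R}$, $T=2$, $x_2=u_1$ and $L_1=(x-u)^2$. Let $\mu_1$ be uniform on $[0,1]$, and let $\mu_2$ be standard Gaussian with distribution function $\Phi$. Both H1 and H2 hold. For the quadratic cost on the line, the monotone plan, here $x=\Phi(y)$, is optimal \cite[Theorem 2.18]{V03}. A continuous sub-solution with $J(v_1,v_2)\ge\cK$ would therefore satisfy $v_1(\Phi(y))-v_2(y)=(y-\Phi(y))^2$ for all $y$. For $y\ge1$ this gives
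\[
v_1(2)-(y-2)^2\le v_2(y)\le\max_{[0,1]}v_1-(y-1)^2,
\]
which fails as $y\to\infty$. So Items 1) and 2) cannot both hold.
\end{example}

\section{Conclusion}

The equivalence of the formulations of dDOT rests on a telescoping identity and one supporting functional of the Bellman value. Dual attainment and the equality with the Monge value follow from the compactness implicit in the hypotheses. For the same reason, systems on $\mathbb{R}^n$ lie outside the theorem and need assumptions of their own.

\section{Appendix}

The first three results below are Theorems 5.6, 7.2 and 4.43 of \cite{Fol}, in the form used above.

\emph{Hahn--Banach}: let $p$ be a real-valued, superadditive and positively homogeneous function on a real vector space. A linear functional that dominates $p$ on a subspace extends to one that dominates $p$ everywhere. In Step 2) this is applied to $t\cA\mapsto tp(\cA)$, which dominates $p$ on $\mathbb{R}\cA$ because $p(\cA)+p(-\cA)\le p(0)=0$.

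\emph{Riesz}: if $Z$ is compact, every positive linear functional on $C(Z)$ is integration against a finite Borel measure.

\emph{Arzel\`a--Ascoli}: if $Z$ is compact, every closed, bounded and equicontinuous subset of $C(Z)$ is compact in the uniform norm.

\emph{Borel isomorphism} \cite[Theorem 15.6]{Kec}: every uncountable Polish space is Borel isomorphic to $[0,1]$.

\begin{lem}\label{lem:map}
Let $\alpha$ and $\beta$ be finite Borel measures of equal mass on a Polish space, with $\alpha$ atomless. Then $S_\#\alpha=\beta$ for some Borel map $S$.
\end{lem}

\begin{IEEEproof}
This is the usual quantile construction. The case of zero mass is trivial, so normalize the mass to one. The space is then uncountable, and we may take it to be $[0,1]$. The distribution function of $\alpha$ is continuous, so it sends $\alpha$ to Lebesgue measure. The quantile function of $\beta$ sends Lebesgue measure to $\beta$. Let $S$ be their composition.
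\end{IEEEproof}

\end{document}
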